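# Running a family of proximal point algorithms at once: a uniform ergodic bound and its asymptotically sharp constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** For linearly constrained convex minimization, the multi-parameterized proximal point algorithm of Bai, Guo and Chang bounds $f(\bar x)-f^*+\xi\|A\bar x-b\|$ by $O(1/N)$, with a constant that grows quadratically in the weight $\xi$. We ask how far this growth can be reduced. We allow all deterministic methods that make $N$ proximal evaluations of $f$ and know bounds $L$ on $\|A\|$ and $R$ on the norm of a solution, with no restriction on the dimension. For one prescribed $\xi$, the best bound is $LR\xi/(2N)$. If one point must serve all $\xi$ in an interval whose endpoints have ratio $K$, the best bound proportional to $\xi$ is $(1+o(1))LR\xi/N$, as $N,K\to\infty$ with $\ln\ln K=o(\sqrt N)$. The upper bound comes from letting many members of the family share one proximal evaluation per iteration. The lower bound comes from polyhedral examples. We also show that some doubly logarithmic restriction on $K$ is necessary.

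## 1 Introduction

Consider the problem
$$
f^*=\min\{f(x)\mid Ax=b,\ x\in\mathcal X\},\tag{1}
$$
with $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ proper, closed and convex, $\mathcal X$ closed and convex, and $A\in\mathbb R^{m\times n}$. We assume that $f^*$ is finite, that the spectral norm of $A$ is at most $L$, and that (1) has a solution $x^*$ with $\|x^*\|\le R$. A *multiplier* is a vector $\lambda^*$ such that $f(x)-f^*\ge(\lambda^*)^{\sf T}(Ax-b)$ on $\mathcal X$. For $\xi>0$ put
$$
E_\xi(x)=f(x)-f^*+\xi\|Ax-b\|.
$$

The linearized augmented Lagrangian method [19] and the customized proximal point algorithm [10] solve (1) with one proximal evaluation of $f$ per iteration. Bai, Guo and Chang [2] placed both in a family, RM-PPA, with parameters $(\theta,\rho,r,s)$ and a relaxation factor $\sigma\in(0,2)$. For $\theta=\rho=1$, $rs>L^2$ and zero starting point, their Corollary 3.1 shows that the average $\bar x$ of $N$ proximal outputs satisfies
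$$
E_\xi(\bar x)\le\frac{rR^2+s\xi^2}{2\sigma N}\qquad\text{for every }\xi>0.\tag{2}
$$
Related estimates for relaxed primal-dual methods are in [5].

It matters that one point serves many weights, because a small $\xi$ controls the objective and a weight above $\|\lambda^*\|$ controls feasibility. For one $\xi$, tuning brings the right side of (2) arbitrarily close to $LR\xi/(2N)$. No fixed pair $(r,s)$ does so for two distant weights, and the resulting complexity bounds therefore grow polynomially with $\|\lambda^*\|$.

To ask whether this loss is necessary, we use the following model. A *call* at $(z,r)$, with $r>0$, returns
$$
\mathrm{Prox}(z,r)=\arg\min_{y\in\mathcal X}\Big\{f(y)+\frac r2\|y-z\|^2\Big\}
$$
and the value of $f$ at this point. An *$N$-call method* is a deterministic procedure that knows $A,b,\mathcal X,L,R$, makes at most $N$ adaptively chosen calls, and returns $\bar x\in\mathcal X$. All other computation is free, including projection onto $\{Ax=b\}$. Every RM-PPA with $\rho=1$ is such a method, even if its parameters vary adaptively. The subproblems for $\rho<1$ are outside the model.

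Let $C(N,K)$ be the infimum of the numbers $C$ for which some $N$-call method guarantees
$$
E_\xi(\bar x)\le C\,\frac{LR\,\xi}{N}\qquad\text{for all }\xi\in[\underline\xi,K\underline\xi]\tag{3}
$$
on all instances in all dimensions. The interval is given to the method.

The optimality of the order $1/N$ in first-order models goes back to Nemirovsky [13] and Ouyang and Xu [15]. Exact constants are known for other proximal problems [11], and for the KKT residual when the oracle is a fixed splitting map [6]. Parameter-free augmented Lagrangian methods reach the order $1/N$ for a KKT criterion [17]. None of these results concerns the uniformity in (3).

The closest work on large multipliers uses level-set methods [1,12]. These are insensitive to the multiplier, but solve a logarithmic number of subproblems. In a gradient model, Deng, Lan and Lin [7] reduce the multiplicative overhead to the smaller of $\log(1/\varepsilon)$ and a nearly linear function of the multiplier norm. In our model, (2) gives $C(N,K)\le(\sqrt K+1/\sqrt K)/4$. Bisection over $\ln\xi$, in the spirit of [3], would give $O(\ln\ln K)$ for large $N$ and $K$.

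We prove that the true overhead is asymptotically a factor of two:
$$
C(N,1)=\tfrac12,\qquad C(N,K)\to1\quad\text{as }N,K\to\infty\text{ with }\ln\ln K=o(\sqrt N).\tag{4}
$$
The first equality is the baseline, and the limit is our main result. Thus uniformity in $\xi$ costs the same factor that over-relaxation gains in (2).

As a consequence, suppose that a multiplier of norm at most a known $\Lambda$ exists, and that we want
$$
f(\bar x)-f^*\le\varepsilon_f,\qquad\|A\bar x-b\|\le\varepsilon_c.\tag{5}
$$
The objective criterion is one-sided, as in [1,7]. Put $T=LR/\varepsilon_c$ and $\kappa=\Lambda\varepsilon_c/\varepsilon_f$, and let $N^*(T,\kappa)$ be the least number of calls that guarantees (5). For $T,\kappa\ge3$ we show that
$$
N^*(T,\kappa)=O\big(T+(\ln\ln\kappa)^2\big),
$$
so the multiplier enters only through an additive term. We also show that $N^*=\Omega(\ln\ln\kappa)$, and that $N^*/T\to1$ as $T,\kappa\to\infty$ with $\ln\ln\kappa=o(\sqrt T)$.

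## 2 Main Algorithm

Replace $x$ by $x/R$, $A$ by $A/L$ and $b$ by $b/(LR)$, and divide the values of $f$ by $\underline\xi LR$. This maps calls to calls and preserves (3). We therefore assume from now on that
$$
L=R=\underline\xi=1.
$$
For (5) we apply this scaling with $\underline\xi=\varepsilon_f/\varepsilon_c$. Both tolerances then become $1/T$, and the multiplier bound becomes $\kappa$.

Let $P=I-A^{\sf T}A$, so that $0\preceq P\preceq I$. Write $\langle x,y\rangle_P=x^{\sf T}Py$, with seminorm $\|\cdot\|_P$. Take $\theta=\rho=1$ and $s=1/r$ in RM-PPA, and write its multiplier as $r\mu$. The proximal step at $(x,\mu)$ then reads
$$
\tilde x=\mathrm{Prox}\big(x+A^{\sf T}(\mu-Ax+b),\,r\big),\qquad d=x-\tilde x,\qquad v=A\tilde x-b.\tag{6}
$$
The relaxation step replaces $(x,\mu)$ by $(x-\sigma d,\mu-\sigma v)$. We put $\Delta=\|d\|_P^2+\|v\|^2$.

Fix $\varepsilon>0$ and $\delta\in(0,1/4]$. We keep one *copy* $(x_i,\mu_i)$ of the iteration for each of the weights
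$$
\xi_i=(1+\delta)^{i-1},\qquad i=1,\dots,M,\qquad M=1+\Big\lceil\frac{\ln K}{\ln(1+\delta)}\Big\rceil\le2+\frac{2\ln K}\delta .
$$
Given a probability vector $\pi$ on the copies, choose $r>0$ so that
$$
\sum_i\pi_iq_i=\sum_i\pi_ip_i=\frac12,\qquad\text{where}\quad q_i=\frac r{r+\xi_i},\quad p_i=\frac{\xi_i}{r+\xi_i}.\tag{7}
$$
There is exactly one such $r$, because $p_i+q_i=1$ and the first sum increases continuously from $0$ to $1$. The step (6) is taken only once, at the convex combinations
$$
x=\sum_i2\pi_iq_i\,x_i,\qquad\mu=\sum_i2\pi_ip_i\,\mu_i.\tag{8}
$$
Its usefulness to copy $i$ is measured by the *gain* $g_i$, defined by
$$
\begin{aligned}
h_i&=q_i\Delta+p_i\varepsilon+q_i\langle d,x_i-x\rangle_P+v^{\sf T}(p_i\mu_i-q_i\mu),\\
g_i&=h_i-\sigma\big(q_i^2\|d\|_P^2+p_i^2\|v\|^2\big).
\end{aligned}\tag{9}
$$
Copies that have gained little so far receive more probability.

---

**Algorithm 2.1** [Shared RM-PPA for problem (1)]

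1. Put $\sigma=1-\delta$ and $B=2/\delta+3/\sqrt{\delta\varepsilon}$.
2. Initialize $x_i=0$, $\mu_i=0$ and $S_i=0$ for all $i$.
3. Repeat the following $N$ times.
   - Set $\pi_i$ proportional to $\exp(-\delta S_i/B)$. Compute (7), (8), (6) and (9), in this order.
   - Each copy with $g_i>0$ *accepts* the step. It records $\tilde x$ with weight $1/(r+\xi_i)$ and sets
   $$
   x_i\leftarrow x_i-2\sigma q_id,\qquad\mu_i\leftarrow\mu_i-2\sigma p_iv,\qquad S_i\leftarrow S_i+\frac{2g_i}{\varepsilon+\delta\Delta}.
   $$
   It then divides $x_i$ by $\max\{1,\|x_i\|_P\}$ and $\mu_i$ by $\max\{1,\|\mu_i\|\}$. The other copies do not change.
4. Let $\bar x_i$ be the weighted mean of the points recorded by copy $i$. Put $a_i=\xi_i(\|A\bar x_i-b\|-\varepsilon)$.
5. If $a_1\le0$, return $\bar x_1$. If all $a_i>0$, return $\bar x_M$. Otherwise take the first $j$ with $a_j\le0$ and return $t\bar x_{j-1}+(1-t)\bar x_j$, where $t\in[0,1)$ solves $ta_{j-1}+(1-t)a_j=0$.

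---

**Remark 2.1** An iteration uses one call, one product with $A$ and one with $A^{\sf T}$, since the vectors $Ax_i$ can be updated along with $x_i$. It also solves the scalar equation (7) and does $O(M(m+n))$ further arithmetic operations. Function values are never used, and no multiplier needs to exist.

**Remark 2.2** Several ingredients have earlier sources.

- For $M=1$ we have $p_1=q_1=1/2$, and the update is the relaxation step of [2] followed by a rescaling.
- The use of a proximal step as a separating inequality, followed by a separate correction, is familiar from hybrid projection-proximal methods [16].
- The probabilities follow the exponential weights rule [9]. Letting many step sizes share one oracle answer through a tilted average is the idea of MetaGrad [8]. In [20], two multiplier budgets are combined by online learning, at a rate of order $\sqrt{(\ln N)/N}$.

The feature specific to Algorithm 2.1 is the pair of opposite tilts in (8), with $r$ determined by (7). This makes the disagreement between the copies cancel exactly, which preserves the rate $1/N$.

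## 3 Convergence Analysis

The first lemma says that a copy which has gained enough solves the problem for its own weight.

**Lemma 3.1** *If the gains accepted by copy $i$ sum to at least $1/(2\sigma)$, then $E_{\xi_i}(\bar x_i)\le\varepsilon\xi_i$. This holds for any $\sigma>0$ and any choice of the probability vectors.*

**Proof.** Let $z$ be the first argument of Prox in (6). Since $Ax-b=v+Ad$, we have $z-\tilde x=Pd+A^{\sf T}(\mu-v)$. The optimality condition for $\tilde x$ and the identity $A(\tilde x-x^*)=v$ give
$$
f(\tilde x)-f^*\le r(z-\tilde x)^{\sf T}(\tilde x-x^*)=r\big[\langle d,x-x^*\rangle_P+\mu^{\sf T}v-\Delta\big].
$$
Fix $\mu'$ with $\|\mu'\|\le1$. Subtract $\xi_i(v^{\sf T}\mu'+\varepsilon)$, divide by $r+\xi_i$, and use (9):
$$
\frac{f(\tilde x)-f^*-\xi_i(v^{\sf T}\mu'+\varepsilon)}{r+\xi_i}\le q_i\langle d,x_i-x^*\rangle_P+p_iv^{\sf T}(\mu_i-\mu')-h_i.\tag{10}
$$

Let $D=\|x_i-x^*\|_P^2+\|\mu_i-\mu'\|^2$, and let $D^+$ be its value after an accepted step. The rescaling projects $P^{1/2}x_i$ and $\mu_i$ onto unit balls that contain $P^{1/2}x^*$ and $\mu'$, so it does not increase $D$. Expanding the squares therefore gives
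$$
D^+\le D-4\sigma\big[q_i\langle d,x_i-x^*\rangle_P+p_iv^{\sf T}(\mu_i-\mu')\big]+4\sigma^2\big(q_i^2\|d\|_P^2+p_i^2\|v\|^2\big).
$$
Hence the right side of (10) is at most $(D-D^+)/(4\sigma)-g_i$.

Initially $D\le2$. Summed over the accepted steps, the left sides of (10) are thus at most $1/(2\sigma)-\sum g_i\le0$. By convexity,
$$
f(\bar x_i)-f^*-\xi_i(A\bar x_i-b)^{\sf T}\mu'\le\varepsilon\xi_i.
$$
Maximizing over $\mu'$ proves the claim. ∎

The second lemma says that every call is useful on average, and that no single gain is too large.

**Lemma 3.2** *At every iteration of Algorithm 2.1, the increments $\hat g_i=2\max\{g_i,0\}/(\varepsilon+\delta\Delta)$ of the scores $S_i$ satisfy*
$$
\sum_i\pi_i\hat g_i\ge1,\qquad0\le\hat g_i\le B.
$$

**Proof.** By (7) and (8),
$$
\sum_i\pi_iq_i(x_i-x)=0,\qquad\sum_i\pi_i(p_i\mu_i-q_i\mu)=0.
$$
So $\sum_i\pi_ih_i=(\Delta+\varepsilon)/2$. Using $q_i^2\le q_i$ and $p_i^2\le p_i$, we obtain
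$$
\sum_i\pi_ig_i\ge\frac{\Delta+\varepsilon}2-\frac{\sigma\Delta}2=\frac{\varepsilon+\delta\Delta}2.\tag{11}
$$
This gives the first assertion.

The numbers $\|x_i\|_P$, $\|x\|_P$, $\|\mu_i\|$ and $\|\mu\|$ are all at most $1$. Consequently
$$
g_i\le h_i\le\Delta+\varepsilon+2\|d\|_P+\|v\|\le\Delta+\varepsilon+3\sqrt\Delta.
$$
Finally, $\varepsilon+\delta\Delta$ is at least $\delta(\Delta+\varepsilon)$ and at least $2\sqrt{\delta\varepsilon\Delta}$. This gives $\hat g_i\le B$. ∎

**Theorem 3.1** *Let $K\ge1$, $\varepsilon>0$, $\delta\in(0,1/4]$ and*
$$
N\ge\frac{1+4\delta}\varepsilon+\frac{3(\ln M)^2}{\delta^4}.\tag{12}
$$
*Then the output $\bar x\in\mathcal X$ of Algorithm 2.1 is well defined, and*
$$
E_\xi(\bar x)\le(1+\delta)\,\varepsilon\,\xi\qquad\text{for all }\xi\in[1,K].
$$

**Proof.** For $y\in[0,1]$ we have $e^{-\delta y}\le1-\delta(1-\delta/2)y$. Apply this with $y=\hat g_i/B$. By Lemma 3.2, each iteration multiplies $\sum_i\exp(-\delta S_i/B)$ by at most $\exp(-\delta(1-\delta/2)/B)$. The sum starts at $M$, so at the end
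$$
S_i\ge(1-\delta/2)N-\frac{B\ln M}\delta\qquad\text{for every }i.
$$
Put $Y=\delta^{-2}\ln M$. Either $Y=0$ or $Y\ge16\ln2>8$. In both cases
$$
\frac{B\ln M}\delta=2Y+3Y\sqrt{\frac\delta\varepsilon}\le\frac14Y^2+\frac94Y^2+\frac\delta\varepsilon.
$$
By (12), $(1-\delta/2)N\ge(1+3\delta)/\varepsilon+\frac52Y^2$. Therefore $S_i\ge(1+2\delta)/\varepsilon\ge1/(\sigma\varepsilon)$.

Each accepted gain is at least $\varepsilon\hat g_i/2$, so the accepted gains of every copy sum to at least $1/(2\sigma)$. In particular every $\bar x_i$ is defined. Lemma 3.1 and the definition of $a_i$ give
$$
f(\bar x_i)-f^*\le-a_i,\qquad\|A\bar x_i-b\|=\varepsilon+\frac{a_i}{\xi_i}.\tag{13}
$$
Thus $E_\xi(\bar x_i)\le\varepsilon\xi+a_i(\xi/\xi_i-1)$. Since $\xi_1\le\xi\le\xi_M$, the last term is nonpositive in the first two cases of step 5.

In the third case, convexity and (13) give $f(\bar x)\le f^*$. They also give
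$$
\|A\bar x-b\|\le\varepsilon+\frac{ta_{j-1}}{\xi_{j-1}}+\frac{(1-t)a_j}{\xi_j}=\varepsilon+(1-t)\,\delta\,\frac{|a_j|}{\xi_j}\le(1+\delta)\varepsilon,
$$
where we used $-\varepsilon\xi_j\le a_j\le0$. ∎

**Remark 3.1** For $M=1$ the scores are irrelevant, and $g_1=\varepsilon/2+(2-\sigma)\Delta/4$. We may then take $\sigma=2$ and $\varepsilon=1/(2N)$ in Lemma 3.1. This gives $C(N,1)\le1/2$, the limiting case of (2). With many copies, $\sum_i\pi_iq_i^2$ can be close to $1/2$ instead of $1/4$, and the argument for (11) no longer permits over-relaxation. Section 4 shows that no other method can avoid this loss.

**Corollary 3.1** *Let $T,\kappa\ge3$ and $\delta\in(0,1/4]$. Then*
$$
N^*(T,\kappa)\le\frac{(1+\delta)(1+4\delta)}{1-\delta}\,T+\frac3{\delta^4}\ln^2\Big(2+\frac2\delta\ln\frac\kappa\delta\Big)+1.
$$
*In particular, $N^*(T,\kappa)=O(T+(\ln\ln\kappa)^2)$.*

**Proof.** Apply Theorem 3.1 with $K=\kappa/\delta$ and $\varepsilon=(1-\delta)/((1+\delta)T)$. Then $E_\xi(\bar x)\le(1-\delta)\xi/T$ on $[1,K]$. The weight $\xi=1$ gives $f(\bar x)-f^*\le1/T$. The multiplier bound gives
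$$
E_K(\bar x)\ge(K-\kappa)\|A\bar x-b\|=(1-\delta)K\|A\bar x-b\|,
$$
so $\|A\bar x-b\|\le1/T$. The last assertion follows with $\delta=1/4$. ∎

## 4 Worst-Case Examples

Fix an $N$-call method with $N\ge1$. By adding idle calls, we may assume that it makes exactly $N$ calls $(z^k,r_k)$. All our examples have
$$
m=2N+3,\qquad x=(u,v)\in\mathcal X=\mathbb R^m\times\mathbb R^m,\qquad Ax=v,\qquad b=0,
$$
and $f$ is a maximum of finitely many affine functions. We call such an instance *$\xi$-admissible* if it has a solution of norm at most $1$ and a multiplier of norm at most $\xi$.

We answer the calls first and define $f$ afterwards. This is the resisting oracle technique of [14], which was applied to proximal oracles in [18,11]. Lower bounds on the cost of unknown parameters appear, for stochastic problems, in [4].

With an answer $(x^k,y_k)$, where $x^k=(u^k,v^k)$ is the point and $y_k$ the value, we associate the affine function
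$$
\ell_k(x)=y_k+r_k(z^k-x^k)^{\sf T}(x-x^k).
$$
Suppose that a convex function $f$ satisfies
$$
f\ge\ell_k\quad\text{and}\quad f(x^k)\le y_k\qquad\text{for all }k.\tag{14}
$$
Then $f(x^k)=y_k$ and $r_k(z^k-x^k)\in\partial f(x^k)$. So all answers are correct for $f$, and the method run on $f$ returns the same output $\bar x=(\bar u,\bar v)$.

The first construction keeps many scales of $f$ possible at once. At each scale, a call may force a longer solution vector or a longer dual vector. It forces both only at two adjacent scales, and this is the source of the factor two.

Choose an integer $J\ge1$ and numbers $\omega_0>0$ and $0<\eta<1/(J+1)$. For the *levels* $j=0,\dots,J$, put
$$
\omega_j=\omega_0\eta^{-j},\qquad t_j=1-j\eta.
$$
The products $\omega_jt_j$ increase with $j$, since $\eta<t_j\le1$. We maintain vectors $\nu_0,\dots,\nu_J\in\mathbb R^m$, initially zero. Call $k$ is answered as follows, using a number $c_k>0$ that may depend on the past.

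1. Choose a unit vector $e_k$ orthogonal to all earlier $e_i$, to all earlier $u^i$, and to the $u$-part of $z^k$. Choose $e'_k$ in the same way for the $v$-parts. Write $u_i=e_i^{\sf T}u$ and $v_i=(e'_i)^{\sf T}v$.
2. Define
$$
F_{k,j}(x)=t_j-\nu_j^{\sf T}v-c_k(u_k+v_k),\qquad
\phi_k=\max\{0,\ell_1,\dots,\ell_{k-1},\omega_0F_{k,0},\dots,\omega_JF_{k,J}\}.
$$
3. Let $x^k$ minimize $\phi_k(x)+\frac{r_k}2\|x-z^k\|^2$ over $\Omega_k=\{x\mid v_i\ge0\text{ for }i<k\}$. Answer with $x^k$ and $y_k=\phi_k(x^k)\ge0$.
4. Let $j_k$ be the least level $j$ with $y_k<\omega_j$, or $J+1$ if there is none. Add $2c_ke'_k$ to $\nu_j$ for every $j\ge j_k$.

For $1\le j\le J$ define
$$
U_j=\sum_{k:\ j_k\ge j-1}c_k^{-2},\qquad V_j=\sum_{k:\ j_k\le j}4c_k^2=\|\nu_j\|^2.
$$

**Lemma 4.1** *Let $Q>0$. Suppose that after $N$ calls some level $j\ge1$ has $U_j<1$ and $V_j\le Q^2$, and put $\xi=\omega_jQ$. Then there is a $\xi$-admissible instance on which the method returns a point with*
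$$
E_\xi(\bar x)\ge\frac{1-(J+1)\eta}Q\,\xi.
$$

**Proof.** The function $\phi_k$ and the set $\Omega_k$ are polyhedral. The optimality conditions in step 3 therefore give
$$
\ell_k=\bar\ell_k-\sum_{i<k}\zeta_iv_i,\qquad\zeta_i\ge0,\tag{15}
$$
where $\bar\ell_k$ is a convex combination of the affine pieces of $\phi_k$ that are active at $x^k$. In particular $\ell_k\le\phi_k$ on $\Omega_k$. By induction, $\ell_k$ depends only on the coordinates $u_i,v_i$ with $i\le k$.

The coordinates $u_k,v_k$ enter (15) only through a nonpositive multiple of $u_k+v_k$, and both vanish at $z^k$. Since $\nabla\ell_k=r_k(z^k-x^k)$, it follows that
$$
u_k=v_k\ge0\quad\text{at }x^k.\tag{16}
$$
Coordinates introduced later vanish at $x^k$. Hence $x^k$ belongs to every $\Omega_l$.

We claim that after call $k$, for all $i,l\le k$ and every level $j'$,
$$
\ell_l(x^i)\le y_i,\qquad\omega_{j'}(t_{j'}-\nu_{j'}^{\sf T}v^i)\le y_i.\tag{17}
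$$
Assume this after call $k-1$. For $i<k$ it gives $\ell_k(x^i)\le\phi_k(x^i)\le y_i$. Also $\ell_i(x^k)\le\phi_k(x^k)=y_k$. This proves the first inequality.

The second inequality persists for $i<k$, because $e'_k$ is orthogonal to $v^i$. For $i=k$ there are two cases. If $j'\ge j_k$, then (16) shows that the updated left side equals $\omega_{j'}F_{k,j'}(x^k)\le y_k$. If $j'<j_k$, then $\nu_{j'}^{\sf T}v^k\ge0$, so the left side is at most $\omega_{j'}\le y_k$. This proves (17).

Next, no new piece of level $j'\ge j_k+2$ is active at $x^k$. Indeed, $\nu_{j'}-\nu_{j_k+1}$ is a nonnegative combination of $e'_1,\dots,e'_{k-1}$, so
$$
F_{k,j'}(x^k)\le F_{k,j_k+1}(x^k)-\eta\le\frac{y_k}{\omega_{j_k+1}}-\eta<0.
$$

Put $\hat u=\sum_{k:\,j_k\ge j-1}e_k/c_k$, so that $\|\hat u\|^2=U_j$. We show by induction on $k$ that
$$
\ell_k(\hat u,0)\le\omega_{j-1}t_{j-1}.\tag{18}
$$
By (15) and the induction hypothesis, it suffices to bound the new pieces active at $x^k$. If $j_k\ge j-1$, then $F_{k,j'}(\hat u,0)=t_{j'}-1\le0$ for all $j'$. Otherwise every active new piece has level $j'\le j_k+1\le j-1$. Its value at $(\hat u,0)$ is then $\omega_{j'}t_{j'}\le\omega_{j-1}t_{j-1}$. This proves (18).

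Finally, choose a unit vector $e$ orthogonal to all $e_k$, to all $u^k$ and to $\bar u$. With $\tau=\sqrt{1-U_j}$, define
$$
f(x)=\max\Big\{0,\ \ell_1(x),\dots,\ell_N(x),\ \omega_{j-1}(t_{j-1}-\nu_{j-1}^{\sf T}v),\ \omega_j\big(t_j-\nu_j^{\sf T}v-e^{\sf T}u/\tau\big)\Big\}.
$$
By (17), this function satisfies (14). The feasible point $x^*=(\hat u+\tau e,0)$ has norm $1$, and (18) gives $f(x^*)\le\omega_{j-1}t_{j-1}$. The next-to-last piece of $f$ shows that $x^*$ is optimal, that $f^*=\omega_{j-1}t_{j-1}\le\eta\omega_j$, and that $-\omega_{j-1}\nu_{j-1}$ is a multiplier. Its norm is at most $\xi$, since $\|\nu_{j-1}\|\le\|\nu_j\|\le Q$. The last piece gives
$$
f(\bar x)-f^*\ge\omega_j(t_j-\eta)-\omega_jQ\|\bar v\|,
$$
and the claim follows from $t_j\ge1-J\eta$. ∎

It remains to choose the numbers $c_k$. For an integer $H\ge4$ put
$$
K_H=\big(H(H^H+1)\big)^{H^H}.
$$
This number does not depend on $N$.

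**Theorem 4.1** *Let $N\ge1$.*

- *We have $C(N,1)\ge1/2$.*
- *For every integer $H\ge4$ and every $N$-call method, there are $\xi\in[H,K_H]$ and a $\xi$-admissible instance on which*
$$
E_\xi(\bar x)\ge\frac\xi{(1+5/\sqrt H)(N+H)}.
$$

**Proof.** For the first assertion take $J=1$, $c_k^2=N/(1-\eta)$, $Q=2N/\sqrt{1-\eta}$ and $\omega_0=\eta/Q$. Then $U_1\le1-\eta$, $V_1\le Q^2$ and $\xi=1$. Apply Lemma 4.1 and let $\eta\to0$.

For the second assertion put
$$
J=H^H,\qquad\eta=\frac1{H(J+1)},\qquad G=\Big(1+\frac2H\Big)\Big\lceil\frac NH\Big\rceil,\qquad Q=G(H+\sqrt H+1),\qquad\omega_0=\frac1Q.
$$
Divide the calls into $H$ consecutive phases of at most $\lceil N/H\rceil$ calls each. When $l$ phases remain, we maintain an interval $I\subseteq\{1,\dots,J\}$ of $H^l$ levels and numbers $\alpha,\beta>0$ such that the sums accumulated so far satisfy
$$
U_j\le1-\alpha,\quad V_j\le Q^2-\beta\quad(j\in I),\qquad\sqrt{\alpha\beta}\ge G(l+\sqrt l+1).\tag{19}
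$$
Initially this holds with $l=H$, $\alpha=1$ and $\beta=Q^2$.

Let $l\ge1$ and $W=\sqrt{\alpha\beta}$. Throughout the next phase use $c_k^2=\frac12\sqrt{\beta/\alpha}$, so that
$$
c_k^{-2}=\frac{2\alpha}W,\qquad4c_k^2=\frac{2\beta}W.
$$
After the phase, split $I$ into $H$ consecutive blocks of equal length. For a block $[j^-,j^+]$, let $N_u$ count the calls of this phase with $j_k\ge j^--1$, and let $N_v$ count those with $j_k\le j^+$. A call is counted twice only if the block contains $j_k$ or $j_k+1$. For each call this happens in at most two blocks. By averaging, some block has
$$
N_u+N_v\le G.
$$

Take that block as the new interval, and set
$$
\alpha'=\alpha(1-2N_u/W),\qquad\beta'=\beta(1-2N_v/W).
$$
Both numbers are positive because $W\ge3G$. The first two inequalities of (19) hold for them by construction. For the third,
$$
\alpha'\beta'\ge W^2-2GW\ge G^2\big[(l+\sqrt l)^2-1\big]\ge G^2\big(l+\sqrt{l-1}\big)^2.
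$$
This is (19) with $l-1$ in place of $l$.

After the last phase one level $j$ remains, with $U_j<1$ and $V_j<Q^2$. Lemma 4.1 gives $E_\xi(\bar x)\ge(1-1/H)\xi/Q$ for $\xi=\eta^{-j}\in[H,K_H]$. With $y=H^{-1/2}\le1/2$, we have
$$
\frac Q{N+H}\le(1+y)\Big(1+\frac32y\Big)\le1+\frac{13}4y\le\Big(1-\frac y2\Big)(1+5y)\le\Big(1-\frac1H\Big)(1+5y).
$$
This gives the stated bound. ∎

The second construction shows that the dependence on $K$ in (12) cannot be removed altogether. In particular, no bound of the form $E_\xi(\bar x)\le\varepsilon\xi$ with $\varepsilon<1/2$ can be guaranteed on the whole half-line $\xi\ge1$, whatever the value of $N$.

**Theorem 4.2** *For every $N\ge1$ and every $N$-call method, there are $\xi\in\big[64,(8N^2)^{2^{N+2}}\big]$ and a $\xi$-admissible instance on which $E_\xi(\bar x)\ge\xi/2$.*

**Proof.** Put $Z=8N^2$ and $c=\sqrt{2N}$. We maintain numbers $0<\alpha\le\beta$ and $t\le1$, and vectors $\hat u,\nu\in\mathbb R^m$, such that all past answers satisfy
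$$
y_i\ge0,\qquad\ell_l(x^i)\le y_i,\qquad\ell_i(\hat u,0)\le\alpha,\qquad\beta(t-\nu^{\sf T}v^i)\le y_i.\tag{20}
$$
These inequalities remain true if $\alpha$ increases, if $t$ decreases, or if $\beta$ decreases to another positive number. We start from
$$
\alpha=t=1,\qquad\beta=Z^{2^{N+2}-2},\qquad\hat u=\nu=0.
$$
Call $k$ is answered in one of two ways.

*Case 1: $r_k\ge\sqrt{\alpha\beta}$.* Put $\beta'=\sqrt{\alpha\beta}/Z$. Choose a unit vector $e$ orthogonal to $\hat u$ and to the $u$-parts of $z^k$, of all earlier $x^i$ and of all earlier $\nabla\ell_i$. Answer the call for the function
$$
\phi=\max\{0,\ell_1,\dots,\ell_{k-1},\ \beta'(t-\nu^{\sf T}v-c\,e^{\sf T}u)\}.
$$
Then $\ell_k\le\phi$, and $\phi(x^i)\le y_i$ for $i<k$. So the first two inequalities of (20) persist. We also have $\phi(\hat u+e/c,0)\le\alpha$.

The optimality condition in the direction $e$ gives $e^{\sf T}u^k\le\beta'c/r_k\le c/Z$. Hence
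$$
y_k\ge\beta'\Big(t-\frac1{4N}-\nu^{\sf T}v^k\Big).
$$
Thus (20) holds after we replace $(\beta,t,\hat u)$ by $(\beta',\,t-\frac1{4N},\,\hat u+e/c)$.

*Case 2: $r_k<\sqrt{\alpha\beta}$.* Choose a unit vector $e'$ orthogonal to $\nu$ and to the $v$-parts of $z^k$, of all earlier $x^i$ and of all earlier $\nabla\ell_i$. Put $\hat x=(\hat u,ce')$ and $\nu'=\nu+e'/c$. Let $\phi$ be the largest convex function with $\phi(\hat x)\le\alpha$ and $\phi(x^i)\le y_i$ for $i<k$. It is polyhedral, and its domain is the convex hull of these points. Answer the call for $\phi$.

The affine functions $0,\ell_1,\dots,\ell_{k-1}$ and $\beta(t-(\nu')^{\sf T}v)$ obey the prescribed bounds at these points, so they lie below $\phi$. Also $\ell_k\le\phi$. This gives the first, second and fourth inequalities of (20), with $\nu'$ in place of $\nu$.

Since $x^k$ lies in the domain of $\phi$, we have $(e')^{\sf T}v^k\le c$. Therefore
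$$
\ell_k(\hat u,0)=\ell_k(\hat x)+c\,r_k(e')^{\sf T}v^k\le\alpha+2Nr_k\le Z\sqrt{\alpha\beta}.
$$
Thus (20) holds after we replace $(\alpha,\nu)$ by $(Z\sqrt{\alpha\beta},\nu')$.

In both cases $Z^2\beta/\alpha$ is replaced by its square root. It starts at $Z^{2^{N+2}}$, so $\beta\ge Z^2\alpha\ge64\alpha$ throughout. Moreover $\alpha$ never decreases and $\beta$ never increases. At the end $t\ge3/4$, and orthogonality gives $\|\hat u\|^2\le1/2$ and $\|\nu\|^2\le1/2$.

Now choose a unit vector $e$ orthogonal to $\hat u$, to $\bar u$ and to the $u$-parts of all $x^i$ and $\nabla\ell_i$. Define
$$
f(x)=\max\Big\{0,\ \ell_1(x),\dots,\ell_N(x),\ \frac\alpha t(t-\nu^{\sf T}v),\ \beta(t-\nu^{\sf T}v-2e^{\sf T}u)\Big\}.
$$
Since $\alpha/t\le\beta$, (20) implies (14). The point $(\hat u+e/2,0)$ has norm less than $1$ and value at most $\alpha$. The next-to-last piece shows that it is a solution, that $f^*=\alpha$, and that $-\alpha\nu/t$ is a multiplier. With $\xi=\beta$ the instance is $\xi$-admissible, and the last piece gives $E_\xi(\bar x)\ge\beta t-\alpha\ge\xi/2$. ∎

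We can now combine the upper and lower bounds.

**Corollary 4.1** *For deterministic methods in the model of Section 1, the following hold.*

- *$C(N,1)=1/2$ for every $N\ge1$.*
- *$C(N,K)\to1$ as $N,K\to\infty$ with $\ln\ln K=o(\sqrt N)$.*
- *$N^*(T,\kappa)/T\to1$ as $T,\kappa\to\infty$ with $\ln\ln\kappa=o(\sqrt T)$.*
- *$N^*(T,\kappa)=\Omega(\ln\ln\kappa)$ as $\kappa\to\infty$, uniformly for $T\ge3$.*

**Proof.** The first assertion follows from Remark 3.1 and Theorem 4.1.

For the second, fix $\delta\in(0,1/4]$ and $H\ge4$. In the stated regime $(\ln M)^2=o(N)$, and eventually $K\ge K_H$. Choose $\varepsilon$ so that (12) is an equality. Theorems 3.1 and 4.1 give
$$
\frac N{(1+5/\sqrt H)(N+H)}\le C(N,K)\le\frac{(1+\delta)(1+4\delta)N}{N-3\delta^{-4}(\ln M)^2}.
$$
Pass to the limit, and then let $\delta\to0$ and $H\to\infty$.

For the third, Corollary 3.1 gives $\limsup N^*/T\le1$ in the same way. Conversely, a method that guarantees (5) has
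$$
E_\xi(\bar x)\le\frac{1+\xi}T\tag{21}
$$
on every $\xi$-admissible instance with $\xi\le\kappa$. If it is an $N$-call method and $\kappa\ge K_H$, Theorem 4.1 yields
$$
T\le\Big(1+\frac1H\Big)\Big(1+\frac5{\sqrt H}\Big)(N+H).
$$
Hence $\liminf N^*/T\ge1$.

For the fourth, the right side of (21) is less than $\xi/2$ when $T\ge3$ and $\xi\ge64$. By Theorem 4.2, $N$ calls can suffice only if $\kappa<(8N^2)^{2^{N+2}}$. ∎

Corollary 4.1 establishes (4) and the claims about (5). Three questions remain open. The additive cost of the multiplier is located only between the orders $\ln\ln\kappa$ and $(\ln\ln\kappa)^2$. The thresholds $K_H$ are very large, and we do not determine $C(N,K)$ for moderate $K$. Finally, the lower bounds are proved only for deterministic methods.
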